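# Iterated Abadie constraint qualifications in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karush-Kuhn-Tucker (KKT) characterizations of the properly and the weakly efficient points of a linear vector semi-infinite problem in $\mathbb R^n$ are known under the local Farkas-Minkowski constraint qualification. We identify this condition as the last member of a strict scale of iterated Abadie conditions, of orders $0,\dots,n-1$. For objectives of rank $r$, the weakest constraint qualification is the one of order $n-r$ for proper efficiency and the one of order $n-1$ for weak efficiency. For almost every objective with $p$ components, $2\le p\le n$, the respective orders $n-p$ and $n-2$ suffice at all points simultaneously. If the feasible set is semialgebraic, they drop to $\min\{p-1,n-p\}$ and $\min\{p-1,\lfloor (n-1)/2\rfloor\}$. None of these orders can be lowered. Finally, if the ordinary Abadie condition holds at every feasible point, then for almost every objective the efficient set is the closure of the set of KKT points with positive weights.

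**Keywords:** Multiple objective programming; Semi-infinite optimization; Abadie constraint qualification; KKT conditions; Generic properties

## 1 Introduction

We consider the linear vector semi-infinite optimization (VSIO) problem

$$P:\ \text{"min"}\ f(x)=(c_1'x,\dots,c_p'x)\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge2$, the index set $T$ is arbitrary, and the feasible set $X$ is non-empty. We identify $f$ with the matrix $C\in\mathbb R^{n\times p}$ with columns $c_1,\dots,c_p$. The constraint system is *continuous* if $T$ is a compact Hausdorff space and $(a_t,b_t)$ depends continuously on $t$.

A point $\bar x\in X$ is *weakly efficient* if no feasible point is strictly better in all objectives. It is *efficient* if no feasible point is at least as good in all objectives and better in one, and *strongly efficient* if no other feasible point is at least as good in all objectives. *Proper efficiency* is meant in the sense of Geoffrion [9]. The corresponding sets are $X_{wE}$, $X_E$, $X_{sE}$ and $X_{pE}$.

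For $x\in X$ put $T(x):=\{t\in T:a_t'x=b_t\}$. The *active cone* and the (inner) *normal cone* at $x$ are

$$A(x):=\operatorname{cone}\{a_t:t\in T(x)\}\ \subset\ N(x):=\{c:c'(y-x)\ge0\ \ \forall y\in X\}.$$

Let $\Delta$ be the unit simplex of $\mathbb R^p$ and $\Delta^\circ$ the set of its points with positive coordinates. Weighted-sum scalarization ([10, Proposition 18]) gives

$$x\in X_{wE}\iff C\Delta\cap N(x)\ne\emptyset,\qquad x\in X_{pE}\iff C\Delta^\circ\cap N(x)\neq\emptyset. \tag{2}$$

We call $x\in X$ a *weak KKT point* if $C\lambda\in A(x)$ for some $\lambda\in\Delta$, and a *strong KKT point* if $\lambda$ can be taken in $\Delta^\circ$. By Carathéodory's theorem, $C\lambda\in A(x)$ means that

$$\sum_{i=1}^p\lambda_ic_i=\sum_{j=1}^q\mu_ja_{t^j}\quad\text{with }q\le n,\ \mu_j\ge0,\ t^j\in T(x).$$

By (2), weak KKT points are weakly efficient and strong KKT points are properly efficient. The converses require a constraint qualification (c.q.).

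Goberna, Guerra-Vazquez and Todorov [10, Theorem 23] proved both converses under the *local Farkas-Minkowski c.q.* (LFMCQ), which says that $A(\bar x)=N(\bar x)$. Their other KKT rules for these two kinds of points ([10, Theorem 24, Corollaries 26 and 29]) have hypotheses that imply LFMCQ. For scalar problems LFMCQ cannot be weakened (see [13], and [15] for convex systems). Convex VSIO is treated in [11] and by Goberna and Kanzi [12], who also use qualifications that involve the objective. The weak KKT rule in [12, Theorem 2] keeps the assumption that the active cone is closed. The Maeda-type objective qualification of [12] means, for linear objectives, that $\operatorname{rank}C=n$. It is the closest antecedent of the case $r=n$ of Theorem 9 below.

Here we determine how far LFMCQ can be relaxed. We define conditions $\mathrm{ACQ}_k$ by imposing Abadie's condition on the system and on $k$ successive linearizations of it. Each is strictly weaker than the next, up to $\mathrm{ACQ}_{n-1}$, which is LFMCQ. None of the earlier ones implies that the active cone is closed. For $p\ge2$, the table shows the least $k$ such that every point of the given kind satisfying $\mathrm{ACQ}_k$ is a KKT point. We write $\alpha_+=\max\{\alpha,0\}$. *Tame* sets, defined in Section 2, include the semialgebraic sets and the feasible sets of systems with analytic coefficients on a compact box.

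| | every $C$ of full rank | almost every $C$, $X$ arbitrary | almost every $C$, $X$ tame |
|---|---|---|---|
| $X_{pE}$, strong KKT | $(n-p)_+$ | $(n-p)_+$ | $\min\{p-1,(n-p)_+\}$ |
| $X_{wE}$, weak KKT | $n-1$ | $n-2$ | $\min\{p-1,\lfloor\frac{n-1}2\rfloor\}$ |

The first column comes from an equivalence valid for each system and each point, so it gives the weakest possible c.q. The other two columns are optimal within the scale: one order less can fail for an open set of objectives. For example, generic biobjective problems with analytic coefficients need at most order $1$ in any dimension, whereas $C^\infty$ coefficients may require order $n-2$.

Our tools are facial reduction ([2], [7]), dimension counts like those used for scalar semialgebraic problems in [1] and [5], and measure-theoretic results on convex sets from [6] and [20]. Iterated tangent cones were studied by Roshchina and Tunçel [17] in connection with facially dual complete cones.

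Section 2 collects the facts on faces that we need. Section 3 defines the scale, and Section 4 constructs systems that separate its members. Section 5 treats objectives of given rank. Section 6 treats generic objectives, and ends with a description of their efficient sets when $\mathrm{ACQ}_0$ holds on $X$.

## 2 Faces of normal cones

For a convex set $Z$, we write $\operatorname{rint}Z$, $\operatorname{rbd}Z$ and $\operatorname{cl}Z$ for its relative interior, relative boundary and closure. The convex conical hull $\operatorname{cone}Z$ always contains $0$, and $Z^+:=\{d:d'z\ge0\ \forall z\in Z\}$. The tangent cone to $X$ at $x$ is $T(X;x)=N(x)^+$. If $\Pi$ is the Euclidean projection onto $X$, then for $x\in X$,

$$c\in N(x)\iff\Pi(x-c)=x. \tag{3}$$

Let $N$ be a closed convex cone. Faces are non-empty by convention. Each $c\in N$ lies in the relative interior of exactly one face, namely

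$$F(c)=\{y\in N:c-\varepsilon y\in N\text{ for some }\varepsilon>0\}.$$

Every proper face lies in a proper exposed face, which has smaller dimension than $N$ ([16, Sections 11 and 18]). So every face $F$ is the end of a chain

$$N=F_0\supset F_1\supset\dots\supset F_k=F,\qquad F_j=F_{j-1}\cap d_j^\perp,\quad d_j\in F_{j-1}^+. \tag{4}$$

We call the least such $k$ the *depth* of $F$ in $N$ (it is the singularity degree of the face in [19]). It is at most $\dim N-\dim F$, and it is preserved by injective linear maps.

The first lemma is the standard facial reduction argument ([2], [7]).

**Lemma 1** *Let $N\subset\mathbb R^n$ be a closed convex cone and $L$ a linear subspace of dimension $r$. Then $N$ has a face $F$ of depth at most $n-r$ such that $L\cap N\subset F$ and $L\cap\operatorname{rint}F\ne\emptyset$.*

**Proof:** Start from $F_0=N$. Suppose that $F_j\supset L\cap N$ has been obtained as in (4), with linearly independent $d_1,\dots,d_j\in L^\perp$. If $L\cap\operatorname{rint}F_j=\emptyset$, then [16, Theorem 11.2] gives $d_{j+1}\in L^\perp$ which is positive on $\operatorname{rint}F_j$. It is independent of $d_1,\dots,d_j$, since these vanish on $F_j$, and $F_{j+1}:=F_j\cap d_{j+1}^\perp$ still contains $L\cap N$. The process stops after at most $\dim L^\perp=n-r$ steps. $\square$

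**Example 2** Let $\mathcal P_k$ be the $(k+1)$-dimensional cone of polynomials in $\tau$, of degree at most $k$, that are nonnegative on $[0,1]$. The evaluations at points of $[0,1]$ form a compact set of functionals, all equal to $1$ at the constant polynomial $1$. So they generate a closed cone, which is $\mathcal P_k^+$ by the bipolar theorem.

Let $k\ge1$. An element of $\mathcal P_k^+$ that vanishes at $\tau^k$ must be a multiple of the evaluation at $0$. Hence the only proper exposed face containing $\tau^k$ is $\tau\mathcal P_{k-1}$. By induction, $\mathbb R_+\tau^k$ is a face of depth exactly $k$.

Choose linear coordinates in which the last coordinate is the integral over $[0,1]$ and $(k+1)\tau^k$ becomes $(0_k,1)$. Then

$$\mathcal P_k=\operatorname{cone}(Q_k\times\{1\}),$$

where $Q_k\subset\mathbb R^k$ is compact, convex and semialgebraic, and $0_k$ is an extreme point of $Q_k$.

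We call $X$ *tame* if it is definable in some o-minimal expansion of the real field ([3], [4]). The reader may replace "tame" and "definable" by "semialgebraic" throughout. The set $X$ is also tame when $T$ is a compact box and the coefficients are analytic on a neighborhood of $T$. We use the following facts from [3, Chapters 4 and 6]. A negative upper bound on a dimension means that the set is empty.

- First-order formulas in definable data describe definable sets. A definable equivalence relation has a definable set of representatives.
- Definable maps do not increase dimension, and definable injections preserve it.
- If $Y\neq\emptyset$ is definable, then $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. A definable subset of $\mathbb R^m$ of dimension less than $m$ is nowhere dense and Lebesgue null.
- (Fibre formula) Let $Y\subset\mathbb R^m\times\mathbb R^l$ be definable. The set $B_j$ of points of $\mathbb R^m$ over which the fibre of $Y$ has dimension $j$ is definable, and the part of $Y$ over $B_j$ has dimension $\dim B_j+j$.

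In particular, if each non-empty fibre of $Y'$ has dimension at least $j$ less than the corresponding fibre of $Y$, then $\dim Y'\le\dim Y-j$.

**Lemma 3** *Let $X$ be tame and $k\ge0$. Let $\mathcal N_k$ be the set of pairs $(x,c)$ with $x\in X$ and $c\in N(x)$ such that the face $F(c)$ of $N(x)$ has depth greater than $k$. Then $\mathcal N_k$ is definable and $\dim\mathcal N_k\le n-k-1$.*

**Proof:** The face $F(c)$ has depth at most $k$ if and only if there are $d_1,\dots,d_k$ as in (4), possibly zero, with $F_k=F(c)$. This is a first-order condition on $(x,c)$, so $\mathcal N_k$ is definable.

Fix $x$, and let $U_j$ be the set of those $c\in N(x)$ for which $F(c)$ has depth exactly $j$. Take a definable set $R\subset U_j$ of representatives for the relation $F(c)=F(\tilde c)$, and put

$$Y:=\{(c,y):c\in R,\ y\in\operatorname{rint}F(c)\},\qquad Y':=\{(c,y):c\in R,\ y\in\operatorname{rbd}F(c)\}.$$

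Distinct faces have disjoint relative interiors, so $(c,y)\mapsto y$ maps $Y$ bijectively onto $U_j$. A face of depth $j+1$ is a proper face of its predecessor in a shortest chain, and that predecessor has depth $j$. So the image of $Y'$ contains $U_{j+1}$. Comparing fibres,

$$\dim U_{j+1}\le\dim Y'\le\dim Y-1=\dim U_j-1.$$

Hence the fibre $\bigcup_{k<j\le n}U_j$ of $\mathcal N_k$ over $x$ has dimension at most $\dim N(x)-k-1$.

By (3), the map $(x,c)\mapsto x-c$ is injective on $\mathcal N:=\{(x,c):x\in X,\ c\in N(x)\}$. Thus $\dim\mathcal N\le n$, and we conclude by comparing the fibres of $\mathcal N_k$ and $\mathcal N$ over $X$. $\square$

## 3 Constraint qualifications

### 3.1 The iterated Abadie c.q.

The *linearization* of the constraint system at $\bar x\in X$ is the system $\{a_t'd\ge0,\ t\in T(\bar x)\}$. Its solution set is $A(\bar x)^+$. Abadie's condition asks that this set be the tangent cone. The linearization may again have infinitely many constraints, so the same can be asked of it.

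**Definition 4** A system satisfies $\mathrm{ACQ}_0$ at a solution $\bar x$ if $T(X;\bar x)=A(\bar x)^+$. For $k\ge1$, it satisfies $\mathrm{ACQ}_k$ at $\bar x$ if it satisfies $\mathrm{ACQ}_0$ at $\bar x$ and its linearization at $\bar x$ satisfies $\mathrm{ACQ}_{k-1}$ at each of its solutions.

**Proposition 5** *$\mathrm{ACQ}_k$ holds at $\bar x$ if and only if $\operatorname{rint}F\subset A(\bar x)$ for every face $F$ of $N(\bar x)$ of depth at most $k$.*

**Proof:** Write $A=A(\bar x)$ and $N=N(\bar x)$. The equality $N^+=A^+$ is equivalent to $\operatorname{cl}A=N$. Since $A$ is convex, this is equivalent to $\operatorname{rint}N\subset A$, which proves the case $k=0$.

Let $k\ge1$ and assume the statement for $k-1$ and all systems. Both sides of the equivalence include $\mathrm{ACQ}_0$, so we may suppose that it holds. The linearization then has solution set $N^+$. At $d\in N^+$, its normal cone is $N\cap d^\perp$ and its active cone is

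$$\operatorname{cone}\{a_t:t\in T(\bar x),\ a_t'd=0\}=A\cap d^\perp,$$

because $a_t'd\ge0$ for all $t\in T(\bar x)$. So it satisfies $\mathrm{ACQ}_{k-1}$ at $d$ if and only if $\operatorname{rint}F\subset A$ for each face $F$ of depth at most $k-1$ in $N\cap d^\perp$. As $d$ ranges over $N^+$, these are exactly the faces of depth at most $k$ in $N$. $\square$

### 3.2 The local Farkas-Minkowski c.q.

**Corollary 6** *At any $\bar x\in X$,*

$$\mathrm{LFMCQ}\iff\mathrm{ACQ}_{n-1}\implies\dots\implies\mathrm{ACQ}_1\implies\mathrm{ACQ}_0.$$

*Under $\mathrm{ACQ}_0$, LFMCQ holds if and only if $A(\bar x)$ is closed.*

**Proof:** We have $0\in A(\bar x)$, and every nonzero $c\in N(\bar x)$ lies in the relative interior of a face of depth at most $n-1$. The first claim now follows from Proposition 5. The second holds because $\mathrm{ACQ}_0$ means $\operatorname{cl}A(\bar x)=N(\bar x)$. $\square$

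For continuous systems and boundary points of $X$, $\mathrm{ACQ}_0$ is the extended Kuhn-Tucker c.q. of [10] (see formula (8) and Lemma 11 there). So the hypotheses on the constraints in [10, Theorem 24] amount to LFMCQ.

## 4 The iterated c.q. in selected systems

In this section $1\le k\le n-1$, $m:=n-1-k$, and $Q:=Q_k$ is the set of Example 2. Points of $\mathbb R^{n-1}$ are written $(\sigma,u)\in\mathbb R^m\times\mathbb R^k$.

### 4.1 Removing prescribed rays from the active cones

The next construction shows, in particular, that the one-way implications in Corollary 6 cannot be reversed, even for continuous systems.

**Lemma 7** *Let $S\subset\mathbb R^m$ be non-empty and compact, let $\gamma:S\to\mathbb R^k$ be continuous, and put $Z_s:=\{s\}\times(\gamma(s)+Q)$. There are a continuous system in $\mathbb R^n$, indexed by a closed ball of $\mathbb R^{n-1}$, and feasible points $x(s)$, $s\in S$, such that:*

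*(i) $N(x(s))=\operatorname{cone}(Z_s\times\{1\})$ and $A(x(s))=N(x(s))\setminus\{\alpha(s,\gamma(s),1):\alpha>0\}$.*

*(ii) $\mathrm{ACQ}_{k-1}$ holds at every feasible point, and $\mathrm{ACQ}_k$ fails at every $x(s)$.*

*The coefficients can be chosen of class $C^\infty$. If $S$ and $\gamma$ are semialgebraic, the coefficients can instead be chosen semialgebraic.*

**Proof:** Let $\Gamma$ be the graph of $\gamma$ and $Z:=\bigcup_{s\in S}Z_s\supset\Gamma$. Both sets are compact. Let $T$ be a closed ball with $Z$ in its interior. Take nonnegative $C^\infty$ functions $\zeta$ and $\omega$ on $\mathbb R^{n-1}$ with zero sets $Z$ and $\Gamma$, respectively. For the semialgebraic version, take instead the squared distances to these sets. In both cases $\zeta$ is differentiable at the points of $Z$, with zero gradient.

For $t=(\sigma,u)\in T$ and $x=(y,z,w)\in\mathbb R^m\times\mathbb R^k\times\mathbb R$, put

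$$g(x,t):=\sigma'y+u'z+w+\tfrac12\|\sigma\|^2+\zeta(t).$$

The required system is

$$\omega(t)\,g(x,t)\ge0,\quad t\in T. \tag{5}$$

Since $T\setminus\Gamma$ is dense in $T$, it has the same feasible set $X$ as $\{g(x,t)\ge0,\ t\in T\}$. The latter system is continuous and has the Slater point $(0,0,1)$, so it satisfies LFMCQ everywhere ([10, Sections 3.2 and 3.4]). Therefore the cones of (5) at $x\in X$ are

$$N(x)=\operatorname{cone}\{(t,1):t\in T,\ g(x,t)=0\},\quad A(x)=\operatorname{cone}\{(t,1):t\in T\setminus\Gamma,\ g(x,t)=0\}. \tag{6}$$

Let $x(s):=(-s,0,\frac12\|s\|^2)$. Then $g(x(s),t)=\frac12\|\sigma-s\|^2+\zeta(t)$ is nonnegative and vanishes exactly on $Z_s$. Since $Q\setminus\{0\}$ is convex, (6) gives (i).

The injective linear map $(u,\alpha)\mapsto(\alpha s,\alpha\gamma(s)+u,\alpha)$ takes $\mathcal P_k$ onto $N(x(s))$. By Example 2, $N(x(s))\setminus A(x(s))$ is the relative interior of a face of depth $k$. By Proposition 5, $\mathrm{ACQ}_{k-1}$ holds and $\mathrm{ACQ}_k$ fails at $x(s)$.

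Finally, suppose that $x=(y,z,w)\in X$ and $g(x,t)=0$ for some $t=(s,\gamma(s))\in\Gamma$. Then $t$ is an interior minimizer of $g(x,\cdot)$, so the gradient $(y+s,z)$ vanishes. Together with $g(x,t)=0$, this gives $x=x(s)$. Hence (6) yields LFMCQ at all feasible points other than the $x(s)$. $\square$

### 4.2 Failure of the KKT conditions for an open set of objectives

**Proposition 8** *Let $2\le r\le p$ and $1\le k\le n-r$. There are a system with $C^\infty$ coefficients on a closed ball, satisfying $\mathrm{ACQ}_{k-1}$ at every feasible point, and a non-empty open set $\mathcal U\subset\mathbb R^{n\times p}$, such that each $C\in\mathcal U$ has a weakly efficient point which is not a weak KKT point. If $r=p$, this point is properly efficient. If $k\le r-1$, the same can be achieved with a continuous semialgebraic system.*

**Proof:** *Step 1: the objectives.* We have $m\ge r-1\ge1$. Let $S$ be the closed unit ball of $\mathbb R^m$. Choose affinely independent points $\bar\sigma_1,\dots,\bar\sigma_r\in\mathbb R^{r-1}\times\{0\}\subset\mathbb R^m$ in the interior of $S$, with sum $0$. Choose $\eta\ne0$ with $\eta'u\ge0$ on $Q$. Put $\bar v_i:=(\bar\sigma_i,0)$ for $i\le r$ and $\bar v_i:=(0,-\eta)$ for $i>r$.

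Let $V\subset(\mathbb R^{n-1})^p$ be a small closed cube centered at $\bar v$, and write its elements as $v=(v_1,\dots,v_p)$ with $v_i=(\sigma_i,u_i)$. For $v\in V$ there is a unique affine map $\phi_v:\mathbb R^m\to\mathbb R^k$ which depends only on the first $r-1$ coordinates and satisfies $\phi_v(\sigma_i)=u_i$ for $i\le r$. It varies continuously with $v$, and $\phi_{\bar v}=0$. So, if $V$ is small enough, all $\sigma_i$ lie in $S$ and

$$u_i-\phi_v(\sigma_i)=0\quad(i\le r),\qquad \eta'(u_i-\phi_v(\sigma_i))<0\quad(i>r). \tag{7}$$

Once $V$ has been fixed in Step 2, $\mathcal U$ will be the open set of matrices with columns $c_i=\rho_i(v_i,1)$, where $\rho_i>0$ and $v\in\operatorname{int}V$.

*Step 2: the map $\gamma$.* We shrink $V$ and construct a continuous $\gamma:S\to\mathbb R^k$ such that, for each $v\in V$,

$$\sum_{i=1}^r\lambda_iv_i=(s,\gamma(s))\quad\text{for some }s\in S\text{ and }\lambda_1,\dots,\lambda_r>0\text{ with sum }1. \tag{8}$$

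If $k\le r-1$, we can let $\gamma(\sigma)$ consist of the first $k$ coordinates of $\sigma$. Indeed, consider the linear equations

$$\sum_{i\le r}\lambda_i=1,\qquad\sum_{i\le r}\lambda_i(u_i-\gamma(\sigma_i))=0.$$

At $v=\bar v$ they have full row rank $k+1$ and the solution $(1/r,\dots,1/r)$. So they have a positive solution for all $v$ near $\bar v$. This gives (8) with a semialgebraic $\gamma$.

In general, let $e$ be the first unit vector of $\mathbb R^m$. After renumbering, $e'\bar\sigma_1\ne e'\bar\sigma_2$. For $v\in V$ and $|\tau|\le\beta$, put

$$\alpha(v,\tau):=\frac{\tau-\frac1r\sum_{i\le r}e'\sigma_i}{e'(\sigma_1-\sigma_2)},\qquad h(v,\tau):=\frac1r\sum_{i\le r}v_i+\alpha(v,\tau)(v_1-v_2).$$

Fix $V$ and $\beta>0$ so small that $\alpha$ is well defined and $|\alpha|<1/r$. Then $h(v,\tau)$ is a convex combination of $v_1,\dots,v_r$ with positive coefficients, and its first coordinate is $\tau$.

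Take a Peano curve, that is, a continuous surjection $\theta:[-\beta,\beta]\to V$. Let $\xi(\tau)$ consist of the last $k$ coordinates of $h(\theta(\tau),\tau)$. Extend $\xi$ continuously to $\mathbb R$ and define $\gamma(\sigma):=\xi(e'\sigma)$. Given $v\in V$, choose $\tau$ with $\theta(\tau)=v$. Then $h(v,\tau)$ lies on the graph of $\gamma$, which proves (8).

*Step 3: absence of multipliers.* Take the system that Lemma 7 associates with $S$ and $\gamma$. Let $C\in\mathcal U$, and let $s$ be as in (8). Then

$$\sum_{i\le r}(\lambda_i/\rho_i)c_i=(s,\gamma(s),1)\in N(x(s)).$$

By (2), $x(s)$ is weakly efficient, and it is properly efficient if $r=p$. Also $\phi_v(s)=\gamma(s)$, by (7) and (8).

Suppose that $x(s)$ is a weak KKT point. Normalizing the last coordinate and using Lemma 7(i), we get $\nu\in\Delta$ and $u\in Q\setminus\{0\}$ with $\sum_{i\le p}\nu_iv_i=(s,\gamma(s)+u)$. Hence

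$$u=\sum_{i\le p}\nu_iu_i-\phi_v(s)=\sum_{i>r}\nu_i\,(u_i-\phi_v(\sigma_i)).$$

Since $\eta'u\ge0$, (7) forces $\nu_i=0$ for all $i>r$. Then $u=0$, a contradiction. $\square$

## 5 KKT conditions for objectives of given rank

No assumption is made on $T$ or on the coefficients in this section.

**Theorem 9** *Let $\bar x\in X$ and $1\le r\le\min\{n,p\}$.*

*(i) The equivalence*

$$\bar x\in X_{pE}\iff\bar x\text{ is a strong KKT point}$$

*holds for every $C\in\mathbb R^{n\times p}$ of rank $r$ if and only if $\mathrm{ACQ}_{n-r}$ holds at $\bar x$.*

*(ii) The equivalence*

$$\bar x\in X_{wE}\iff\bar x\text{ is a weak KKT point}$$

*holds for every $C\in\mathbb R^{n\times p}$ of rank $r$ if and only if $\mathrm{ACQ}_{n-1}$ holds at $\bar x$.*

**Proof:** Write $A=A(\bar x)$ and $N=N(\bar x)$. By (2), only the necessity of the KKT conditions is at issue.

(i) Assume $\mathrm{ACQ}_{n-r}$. Let $C$ have rank $r$ and let $\bar x\in X_{pE}$, so that $C\lambda\in N$ for some $\lambda\in\Delta^\circ$. Apply Lemma 1 to the range of $C$. We obtain a face $F$ of depth at most $n-r$ and a vector $\nu\in\mathbb R^p$ with $C\lambda\in F$ and $C\nu\in\operatorname{rint}F$. Since $F$ is a convex cone, Proposition 5 gives

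$$C(\lambda+\varepsilon\nu)\in\operatorname{rint}F\subset A\quad\text{for all }\varepsilon>0.$$

For small $\varepsilon$ the vector $\lambda+\varepsilon\nu$ is positive. After normalizing it, we see that $\bar x$ is a strong KKT point.

Now suppose that $\mathrm{ACQ}_{n-r}$ fails. There is a chain (4) with $k\le n-r$ and $\operatorname{rint}F\not\subset A$. A dense convex subset of $F$ contains $\operatorname{rint}F$, so we can choose $c\in F\setminus\operatorname{cl}(A\cap F)$. Note that $c\ne0$. The subspace $M:=\{d_1,\dots,d_k\}^\perp$ has dimension at least $r$. It satisfies $M\cap N=F$, and hence $M\cap A=A\cap F$.

Choose $w_1,\dots,w_{r-1}\in M$ such that $c,w_1,\dots,w_{r-1}$ are linearly independent. For $\varepsilon>0$, put

$$c_i:=c+\varepsilon w_i\ \ (i<r),\qquad c_r:=c-\varepsilon\sum_{i<r}w_i,\qquad c_i:=c\ \ (i>r).$$

The matrix $C$ has rank $r$, and the mean of its columns is $c\in N$. So $\bar x\in X_{pE}$. For small $\varepsilon$, the set $C\Delta\subset M$ lies in a neighborhood of $c$ that misses $A\cap F$. Thus $C\Delta\cap A=\emptyset$, and $\bar x$ is not even a weak KKT point.

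(ii) Sufficiency is [10, Theorem 23], and follows from (2) and Corollary 6. Suppose that $\mathrm{ACQ}_{n-1}$ fails. If $r=1$ or $\mathrm{ACQ}_0$ fails, then $\mathrm{ACQ}_{n-r}$ fails and the matrix built in (i) is a counterexample.

Otherwise $r\ge2$ and there is $c_1\in(\operatorname{rbd}N)\setminus A$. Take $d\in N^+\setminus\{0\}$ with $d'c_1=0$. Choose $c_2,\dots,c_r$ in the open halfspace $\{c:d'c<0\}$ so that $c_1,\dots,c_r$ are linearly independent, and put $c_i:=c_r$ for $i>r$. Then $C\Delta\cap N=\{c_1\}$. So $\bar x$ is weakly efficient and is not a weak KKT point. $\square$

**Example 10** Consider the constraints of [10, Example 25],

$$-tx_1-\sqrt{1-(t-1)^2}\,x_2\ge0,\quad t\in[0,2].$$

Here $X=N(0_2)=\mathbb R^2_-$, and $A(0_2)$ is this quadrant with one open boundary ray removed. So $\mathrm{ACQ}_0$ holds at $0_2$. Although the active cone is not closed, the strong KKT condition characterizes the proper efficiency of $0_2$ for every objective of rank $2$.

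More generally, let $2\le r\le n$. Lemma 7 with $k=n-r+1$ gives continuous systems to which Theorem 9(i) applies at every feasible point, although LFMCQ fails at the points $x(s)$.

**Remark 11** The theorem also applies to convex data. A finite-valued convex constraint $g(x)\le0$ is equivalent to the linear system

$$g(y)+u'(x-y)\le0,\qquad y\in\mathbb R^n,\ u\in\partial g(y).$$

The active cone of this system at a feasible $x$ is $-\operatorname{cone}\partial g(x)$ if $g(x)=0$, and $\{0\}$ otherwise. For differentiable convex objectives, (2) holds at $\bar x$ with $c_i=\nabla f_i(\bar x)$. So $\mathrm{ACQ}_{n-r}$ yields the strong KKT condition at any properly efficient point where the Jacobian of $f$ has rank $r\ge1$.

## 6 KKT conditions for generic objectives

We now fix the constraints and let $C$ vary. "Almost every" refers to Lebesgue measure on $\mathbb R^{n\times p}$. In each statement, one exceptional set of matrices serves for all feasible points.

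We shall use the following consequence of (2). If $x\in X_{wE}$ has a weight vector with support $I$, then $x$ is properly efficient for the submatrix $C_I$ with columns $c_i$, $i\in I$. Moreover, a strong KKT point for $C_I$ is a weak KKT point for $C$.

**Theorem 12** *Let $X$ be tame. For all $C$ outside a nowhere dense null set, which depends only on $X$ and $p$, the following statements hold:*

*(i) For each $k\ge0$ there is a definable set $E_k\subset X$, with $\dim E_k\le p-k-2$, such that every weakly (properly) efficient point outside $E_k$ which satisfies $\mathrm{ACQ}_k$ is a weak (strong, respectively) KKT point. In particular, $E_k=\emptyset$ for $k\ge p-1$.*

*(ii) Every $x\in X_{pE}$ satisfying $\mathrm{ACQ}_k$ with $k=\min\{p-1,(n-p)_+\}$ is a strong KKT point.*

*(iii) Every $x\in X_{wE}$ satisfying $\mathrm{ACQ}_k$ with $k=\min\{p-1,\lfloor(n-1)/2\rfloor\}$ is a weak KKT point.*

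**Proof:** (i) Consider the definable set

$$W_k:=\{(C,x,\lambda):\lambda\in\Delta,\ (x,C\lambda)\in\mathcal N_k\}.$$

The map $(C,x,\lambda)\mapsto((x,C\lambda),\lambda)$ sends $W_k$ to $\mathcal N_k\times\Delta$. Since $\lambda\neq0$, its fibres are affine spaces of dimension $n(p-1)$. By Lemma 3,

$$\dim W_k\le(n-k-1)+(p-1)+n(p-1)=np+(p-k-2).$$

By the fibre formula, the matrices $C$ over which $W_k$ has a non-empty fibre of dimension greater than $p-k-2$ form a definable set of dimension less than $np$. We discard these sets for $k=0,\dots,n-1$; for larger $k$, $W_k$ is empty.

For any remaining $C$, let $E_k$ be the projection onto $X$ of the fibre of $W_k$ over $C$. Then $\dim E_k\le p-k-2$. Let $x\in X\setminus E_k$ satisfy $\mathrm{ACQ}_k$, and let $\lambda\in\Delta$ satisfy $C\lambda\in N(x)$. The face $F(C\lambda)$ has depth at most $k$, so $C\lambda\in A(x)$ by Proposition 5. Now apply (2).

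(ii) Discard also the matrices of rank less than $\min\{n,p\}$. If $k=p-1$, use (i). If $k=(n-p)_+$, use Theorem 9(i).

(iii) Discard also each $C$ that has a submatrix $C_I$ which is exceptional for (ii). A weakly efficient point is properly efficient for some $C_I$. For $r=|I|$ we have

$$\min\{r-1,(n-r)_+\}\le\min\{p-1,\lfloor(n-1)/2\rfloor\},$$

so (ii) applies to $C_I$. $\square$

For arbitrary feasible sets we use a theorem of Drusvyatskiy and Lewis [6, Theorem 3.3], which rests on work of Larman [14]: for every convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$,

$$\bigcup_{x\in\mathbb R^n}\operatorname{rbd}\partial g(x)\ \text{ is Lebesgue null.} \tag{9}$$

Applied to the indicator function of $X$, it settles the scalar case: for almost every $c$, each minimizer $x$ of $c'x$ on $X$ has $c\in\operatorname{rint}N(x)$, so $\mathrm{ACQ}_0$ suffices.

**Theorem 13** *Let $p\ge2$ and let the constraints be arbitrary. For almost every $C$, each $x\in X_{pE}$ satisfying $\mathrm{ACQ}_{(n-p)_+}$ is a strong KKT point, and each $x\in X_{wE}$ satisfying $\mathrm{ACQ}_{n-2}$ is a weak KKT point.*

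**Proof:** For almost every $C$, all submatrices $C_I$ have full rank and, by (9), no column lies in $\bigcup_{x\in X}\operatorname{rbd}N(x)$. The first claim follows from Theorem 9(i).

Let $x\in X_{wE}$ satisfy $\mathrm{ACQ}_{n-2}$, and choose $I$ such that $x$ is properly efficient for $C_I$. If $|I|\ge2$, then $C_I$ has rank at least $2$ and Theorem 9(i) applies to it. If $I=\{i\}$, then $c_i\in\operatorname{rint}N(x)\subset A(x)$. $\square$

**Theorem 14** *Let $k$ be any of the four orders in Theorem 12(ii), Theorem 12(iii) and Theorem 13, and suppose that $k\ge1$. Then there is a continuous system satisfying $\mathrm{ACQ}_{k-1}$ at every feasible point for which the corresponding KKT condition fails to be necessary for a non-empty open set of matrices $C$. The system can be taken semialgebraic for Theorem 12, and with $C^\infty$ coefficients for Theorem 13.*

**Proof:** Apply Proposition 8 with the following choices.

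- For Theorem 12(ii), take $r=p$. Then $k=\min\{r-1,n-r\}$.
- For Theorem 12(iii), take $r=k+1\le p$. Then $k\le n-r$ because $2k\le n-1$.
- For the first claim of Theorem 13, take $r=p$. Then $k=n-r$.
- For the second claim of Theorem 13, take $r=2$. Then $k=n-r$.

In the first two cases $k\le r-1$, so the semialgebraic version is available. $\square$

The weak KKT rules of Theorems 12 and 13 also characterize the efficient and the strongly efficient points, because the three notions coincide for almost every objective. This follows from the theorem on sharp shadow boundaries (Zalgaller [20], building on Ewald, Larman and Rogers [8]; see also [18, Section 2.3]), which reads as follows. Let $K\subset\mathbb R^n$ be a compact convex set with non-empty interior, and let $1\le r\le n-1$. Then for almost every $r$-dimensional subspace $L$, with respect to the rotation invariant measure, each relative boundary point of the orthogonal projection of $K$ onto $L$ has exactly one preimage in $K$.

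**Lemma 15** *For almost every $C$, $X_{wE}=X_E=X_{sE}$.*

**Proof:** Let $B$ be the closed unit ball, and put $K_j:=(X\cap jB)+B$ for those $j\in\mathbb N$ with $X\cap jB\ne\emptyset$. Let $L_I$ be the range of $C_I$. For a standard Gaussian matrix $C$, the distribution of each $L_I$ is rotation invariant. Hence, for almost every $C$, all $C_I$ have full rank and every $L_I$ with $1\le|I|\le n-1$ has the stated property for all $K_j$.

Let $x\in X_{wE}$ have weight vector $\lambda$ with support $I$. Let $y\in X$ satisfy $c_i'y\le c_i'x$ for all $i$. Since $x$ minimizes $c:=C\lambda$ on $X$, we get $y-x\in L_I^\perp$. If $|I|\ge n$, then $y=x$.

If $|I|<n$, then $c\ne0$. For large $j$, both $x-c/\|c\|$ and $y-c/\|c\|$ minimize $c$ on $K_j$. As $c\in L_I$, their common projection onto $L_I$ is a relative boundary point of the projection of $K_j$. Again $y=x$. Thus $X_{wE}\subset X_{sE}$, while $X_{sE}\subset X_E\subset X_{wE}$ always holds. $\square$

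By Theorem 14, when $n\ge3$ and $p\ge2$, the closedness assumption in [10, Theorem 24] cannot be dropped even for almost every objective. Our last result shows that, for almost every objective, Abadie's condition alone still allows the whole efficient set to be recovered from the KKT points.

**Theorem 16** *Suppose that $\mathrm{ACQ}_0$ holds at every point of $X$. Then, for almost every $C$,*

$$X_{wE}=X_E=X_{sE}=\operatorname{cl}\{x\in X:x\text{ is a strong KKT point}\}.$$

**Proof:** The set $X_{wE}$ is closed and contains the strong KKT points. By Lemma 15, it is enough to approximate each point of $X_{sE}$ by strong KKT points.

Apply (9) to the sum of $\frac12\|\cdot\|^2$ and the indicator function of $X$, whose subdifferential at $x\in X$ is $x-N(x)$. It follows that

$$D:=\{z\in\mathbb R^n:\Pi(z)-z\in\operatorname{rbd}N(\Pi(z))\}$$

is a null set. For $j\in\mathbb N$, $z\in\mathbb R^n$ and $\lambda\in\mathbb R^p_{++}$, define $\Phi_j(z,\lambda,c_2,\dots,c_p):=(C,y)\in\mathbb R^{n\times p}\times\mathbb R^p$ by

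$$c_1:=\frac1{\lambda_1}\Big(\Pi(z)-z-\sum_{i\ge2}\lambda_ic_i\Big),\qquad y_i:=c_i'\Pi(z)-\frac{\log\lambda_i}{j}\quad(1\le i\le p).$$

This is a locally Lipschitz map from an open subset of $\mathbb R^{np+p}$ to $\mathbb R^{np+p}$. So the image $D_j$ of the null set $\{z\in D\}$ under $\Phi_j$ is null. By Fubini's theorem, almost every $C$ has the property that $\{y:(C,y)\in D_j\}$ is null for every $j$. Fix such a $C$, and let $\bar x\in X_{sE}$.

Consider the closed convex sets

$$X_j:=\{x\in X:c_i'x\le c_i'\bar x+(2+\log p)/j,\ i=1,\dots,p\}.$$

They decrease to $\{\bar x\}$ and have the same recession cone as this singleton. So they are compact, and any sequence with $x^j\in X_j$ converges to $\bar x$.

Choose $y^j$ with $(C,y^j)\notin D_j$ and $|y^j_i-c_i'\bar x|\le1/j$ for all $i$, and put

$$\psi_j(x):=\sum_{i=1}^p\exp\big(j(c_i'x-y_i^j)\big).$$

Then $\psi_j(\bar x)\le p\exp(1)$, and every $x\in X$ with $\psi_j(x)\le p\exp(1)$ lies in $X_j$. Hence $\psi_j$ attains its minimum over $X$ at some $x^j\in X_j$, and $x^j\to\bar x$.

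Let $\lambda_i:=\exp(j(c_i'x^j-y_i^j))>0$. The optimality of $x^j$ gives $C\lambda\in N(x^j)$. Put $z:=x^j-C\lambda$. By (3), $\Pi(z)=x^j$, and therefore $\Phi_j(z,\lambda,c_2,\dots,c_p)=(C,y^j)$. Since $(C,y^j)\notin D_j$, we have $z\notin D$. Thus

$$C\lambda\in\operatorname{rint}N(x^j)\subset A(x^j)$$

by $\mathrm{ACQ}_0$, and $x^j$ is a strong KKT point. $\square$

**Remark 17** The exceptional null set in Theorem 16 cannot be removed. Take the system of Lemma 7 with $k=1$, fix $s\in S$, and let every column of $C$ be $(s,\gamma(s),1)$. Then $\mathrm{ACQ}_0$ holds on $X$, and the last paragraph of the proof of Lemma 7 shows that $X_{wE}=\{x(s)\}$. By Lemma 7(i), the problem has no KKT point.
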